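# HOW LARGE A BUFFER DOES THE ABSTRACT TRANSSHIPMENT PROBLEM NEED?

Claude

*Autonomous unpublished manuscript*

**Table of Contents**

1. Introduction
2. Formulating the model
3. Buffers and routes
4. Smooth costs
5. From schemes to quadratic costs
6. A scheme which tolerates errors
7. The possible values

References

## 1. Introduction

This paper measures how far transshipment on a continuum is from being a transportation problem.

Why should there be any distance between them? On a finite network there is none. Orden's procedure places a buffer stock at every point, adds it to both supply and demand, and solves the resulting transportation problem. Faden (1969, Section 2) remarks that this device fails in the infinite case, calls transshipment the harder problem, and sets it aside.

The failure is not total. A buffer of total mass $b$, placed to best advantage, gives a transportation value $V_b$ which tends to the transshipment value $V$. We ask how large $b$ must be, and give two answers.

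The first (Theorem 1) concerns shipping a unit mass within the cube $[0,1]^d$, when the cost has a 1-Lipschitz gradient and no cycle has negative cost. The worst-case error $V_b-V$ is of exact order

$$\frac1b\quad(d=1),\qquad \frac1{(\log b)^2}\quad(d=2),\qquad 1\quad(d\ge3).$$

In the plane, then, accuracy $\epsilon$ can always be bought, but it may take a buffer exponential in $\epsilon^{-1/2}$.

One might hope that simpler costs would behave better, or that some other finite method would succeed. The second answer (Theorems 2 and 3) excludes both hopes in high dimension. In one fixed dimension, take the non-negative *quadratic polynomial* costs with rational coefficients, and ship a unit mass between two vertices of the cube. The values which occur are exactly the non-negative upper semicomputable reals. No algorithm approximates them, and for one such cost the necessary buffer outgrows every computable function. The dimension is large, and we do not calculate it. The quadratics are not required to be convex.

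## 2. Formulating the model

Let $A=[0,1]^d$, let $\mu'$ and $\mu''$ be probabilities on $A$, and let $r$ be continuous on $A\times A$. A *flow* is a finite Borel measure $\phi$ on $A\times A$, with left and right marginals $\phi'$ and $\phi''$. It is *feasible* if

$$\phi''-\phi'=\mu''-\mu'. \tag{1}$$

(This is Faden's constraint (7), which holds with equality when total net requirement is zero.) The *transshipment value* $V$ is the infimum of $\int r\,d\phi$ over feasible flows.

A *route* with $n\ge1$ *legs* is a sequence $x_0,\dots,x_n$ in $A$. Its cost is $\sum r(x_{i-1},x_i)$. It is a *cycle* if $x_n=x_0$. A cycle of negative cost makes $V=-\infty$, so we assume throughout that there is none. In particular $r(x,x)\ge0$.

A *buffer* is a finite measure $\sigma$ on $A$. Orden's problem is the transportation problem from $\mu'+\sigma$ to $\mu''+\sigma$, with unit cost $r$ off the diagonal and zero on it. Let $V_b$ be the infimum of its value over all buffers with $\sigma(A)\le b$.

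A real number is *upper semicomputable* if some program lists rationals whose infimum it is. *Lower semicomputable* is defined in the same way with the supremum.

We now describe the related work. Levin and Milyutin reduce transshipment to transportation by replacing $r$ with the cost of the cheapest route; see also Rachev and Rüschendorf. Beneš gives an example in which the optimal value is reached along an unbounded sequence of flows. We know of no earlier estimate of the buffer required.

The cheapest-route cost is the discrete Mañé potential of weak KAM theory. Dimension two is critical in that theory: Fathi, Figalli and Rifford show that the Mather quotient then has length zero. Mather's examples with finite smoothness in higher dimension go back to Whitney's function which is not constant on a connected set of critical points. Whitney's idea underlies both of our constructions. Ni studies rates for a different approximation, the vanishing discount, and records an example of arbitrarily slow convergence. Lemma 4 below is a packing estimate of the kind behind the Sard theorems of Yomdin and Bates. Endpoint questions of that kind are also treated in the preprint *Sets of critical values and a conjecture of Yomdin*. Our claim of novelty is for Theorem 1, not for that lemma.

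Simulating machines by piecewise affine maps is due to Moore and to Koiran, Cosnard and Garzon, and we use this way of coding stacks. Such simulations need exact arithmetic. Asarin and Bouajjani, and Braverman, Grigo and Rojas, show that noise can restore computability. This is the difficulty here: every leg is permitted, and a smooth cost charges only about $\eta^2$ for a deviation of size $\eta$. The form of Theorem 2 is modeled on Hochman and Meyerovitch's description of the entropies of shifts of finite type.

## 3. Buffers and routes

Let $W_b$ be the infimum of $\int r\,d\phi$ over feasible flows of total mass at most $b$.

**Lemma 1:** For $b\ge1$, we have $V\le W_{b+1}\le V_b\le W_b$. Hence $V_b\to V$.

*Proof:* Given a feasible $\phi$, take $\sigma=\phi'$, and add to $\phi$ a copy of $\mu'$ on the diagonal. By (1) the result is feasible for Orden's problem, and it costs no more. Conversely, deleting the diagonal from a solution of Orden's problem leaves a feasible flow with the same cost and mass at most $b+1$. QED

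**Lemma 2:** Suppose every route can be replaced by one with the same ends and at most $N$ legs, at an extra cost of at most $\epsilon$. Then $V_N\le V+\epsilon$.

*Proof:* Let $\phi$ be feasible. Let $\phi_n$ be its image when both coordinates are rounded to a grid of mesh $1/n$. By the decomposition theorem for finite networks, $\phi_n$ is a non-negative combination of cycles and routes, the routes having total weight at most 1.

Discard the cycles and replace the routes. The new flow has the same net inflow as $\phi_n$, mass at most $N$, and cost at most $\int r\,d\phi_n+\epsilon$. A weak limit point of these flows is feasible, so $W_N\le\int r\,d\phi+\epsilon$. Now apply Lemma 1. QED

The same decomposition shows that $V$ is finite, since no route costs less than $-\max|r|$.

**Lemma 3:** Let $r\ge0$, and let $\mu'$, $\mu''$ be unit masses at distinct points $a$, $a'$. For $\lambda\ge0$, let $R_\lambda$ be the infimum of the costs of routes from $a$ to $a'$ under the unit cost $r+\lambda$. Then

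$$V=R_0\le R_\lambda\le V_b+\lambda(b+1). \tag{2}$$

*Proof:* Every such route is a feasible flow, so $V\le R_0$. Put $u(a)=0$, and for $x\ne a$ let $u(x)$ be the corresponding infimum over routes from $a$ to $x$. Then $u$ is bounded and Borel, and $u(y)-u(x)\le r(x,y)+\lambda$. Integrating against a feasible flow gives $R_\lambda\le\int r\,d\phi+\lambda\phi(A\times A)$. Take $\lambda=0$ for the equality, and use Lemma 1 for the last inequality. QED

## 4. Smooth costs

We reduce the problem to one of packing.

**Definition:** A finite sequence of points $p_i$ is *$\lambda$-spread* if $|p_i-p_j|^2\ge\lambda|i-j|$ for all $i,j$. For $M\ge2$, let $\lambda_d(M)$ be the largest $\lambda$ for which $A$ contains a $\lambda$-spread sequence of $M$ terms.

Put $e_1(t)=1/t$, $e_2(t)=(\log t)^{-2}$, and $e_d(t)=1$ for $d\ge3$.

**Lemma 4:** $M\lambda_d(M)$ lies between two positive multiples of $e_d(M)$, the multiples depending only on $d$.

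*Proof:* For the lower bound, choose $k$ with $2^{d(k-1)}<M\le2^{dk}$, and set

$$\epsilon=\Big(\sum_{l=1}^k2^{l(1-d/2)}\Big)^{-1},\qquad T_{k+1}=0,\qquad T_l=2T_{l+1}+\epsilon2^{-dl/2}.$$

Then $T_1=1/2$. Write each $i\in\{0,\dots,M-1\}$ in base $2^d$, with digits $i_1,\dots,i_k\in\{0,1\}^d$, most significant first. Let $p_i=\sum_l(T_l-T_{l+1})i_l\in A$.

If $i$ and $j$ first differ in place $l$, then $|p_i-p_j|\ge T_l-2T_{l+1}=\epsilon2^{-dl/2}$, while $|i-j|<2^{d(k-l+1)}$. The sequence is therefore $\epsilon^22^{-d(k+1)}$-spread. Since $\epsilon^2$ is of order $e_d(M)$, the lower bound follows.

For the upper bound, comparing the first and last terms gives

$$(M-1)\lambda_d(M)\le d, \tag{3}$$

which settles $d\ge3$. For $d=1$, some two terms lie within $1/(M-1)$ of each other, so $\lambda_1(M)\le(M-1)^{-2}$.

Now let $d=2$. Define $s_k$ so that $4^ks_k^2$ is the infimum of the area of the open $2^k$-neighborhood of a 1-spread sequence of $4^k$ points in the plane. Thus $s_0=\sqrt\pi$. We shall show that, for an absolute constant $c>0$,

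$$s_K^2\ge c\sum_{k<K}s_k. \tag{4}$$

Let $p_1,\dots,p_n$ be 1-spread, with $n=4^K$, and let $\Omega$ be its open $2^K$-neighborhood. For $t=1,\dots,n$ put

$$F_t(z)=\min_i\big(|i-t|+2|z-p_i|^2\big).$$

Fix $z$. Let $p_j$ be a nearest term, at distance $\delta$. Let $i$ attain the minimum, and put $\delta'=|z-p_i|$. Then

$$2\delta'^2\le|i-j|+2\delta^2\le(\delta+\delta')^2+2\delta^2,$$

so $\delta'\le3\delta$. Hence $|\nabla F_t|\le12\delta$ almost everywhere. Also $F_t\ge2\delta^2$, and $|j-t|\le|i-t|+4\delta'^2\le2F_t$. So wherever $F_t\ge1$ we have $4F_t\ge1+\delta^2+|j-t|$. It follows that

$$\sum_{t:\,F_t(z)\ge1}|\nabla F_t|\,F_t^{-3/2}\le96\,\delta\sum_t(1+\delta^2+|j-t|)^{-3/2}\le480.$$

Since $F_t\le n$ only within $\Omega$, we obtain

$$480\,|\Omega|\ \ge\ \sum_t\int_{\{1\le F_t\le n\}}|\nabla F_t|\,F_t^{-3/2}\,dz\ \ge\ \sum_t\int_1^nh^{-3/2}\sqrt{4\pi\,|\{F_t<h\}|}\;dh. \tag{5}$$

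(The second inequality comes from the coarea formula and the isoperimetric inequality.)

Let $k<K$ and $3\cdot4^k\le h\le4^{k+1}$. The set $\{F_t<h\}$ contains the open $2^k$-neighborhood of any $4^k$ consecutive terms which include $p_t$, so its area is at least $4^ks_k^2$. This range of $h$ therefore contributes at least $s_k\sqrt\pi/4$ to each of the $n$ integrals on the right of (5). This proves (4).

By induction, $s_K\ge c'(K+1)$ with $c'=\min(1,c/4)$. Finally, take a $\lambda$-spread sequence of $M$ terms in the unit square, and let $4^K\le M<4^{K+1}$. Magnify the first $4^K$ terms by $\lambda^{-1/2}$. By (3), their $2^K$-neighborhood lies in a square of side $5\lambda^{-1/2}$. Hence $c'^2(K+1)^24^K\le25/\lambda$, as required. QED

**Lemma 5:** Let $\nabla r$ be 1-Lipschitz on $A\times A$, and let $M\ge2$. Every route can be replaced by one with the same ends and at most $2\cdot3^dM$ legs, at an extra cost of at most $4\cdot3^dM\lambda_d(M)$.

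*Proof:* We may assume that $x_0,\dots,x_n$ is cheapest among routes with these ends and $n$ legs. Write $r_l=r(x_l,x_{l+1})$. The cube is the disjoint union of $3^d$ relatively open faces. If $i\le j<n$ and $x_i,x_j$ lie in the same face, we claim that

$$r(x_i,x_{j+1})\le r_i+\dots+r_j+|x_i-x_j|^2. \tag{6}$$

This is trivial for $i=j$. Otherwise $x_j$ minimizes $z\mapsto r(x_{j-1},z)+r(z,x_{j+1})$, so the derivative of this function at $x_j$ vanishes along the face. Its gradient is 2-Lipschitz, whence

$$r(x_{j-1},x_i)+r(x_i,x_{j+1})\le r_{j-1}+r_j+|x_i-x_j|^2.$$

The cycle $x_i,\dots,x_{j-1},x_i$ has non-negative cost, and (6) follows.

Put $\lambda=2\lambda_d(M)$. For $i,j$ as in (6), allow a *jump* from index $i$ to index $j+1$, with *charge* $\lambda+|x_i-x_j|^2$. Let $D_i$ be the least total charge of a succession of jumps from $0$ to $i$, with $D_0=0$. By (6), the best succession to $n$ gives a route with at most $D_n/\lambda$ legs and extra cost at most $D_n$.

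For each integer $s\ge0$ with $2\lambda s<D_n$, let $i_s$ be the first index with $D_{i_s+1}>2\lambda s$. Then $D_{i_s}\le2\lambda s$, and $i_s$ is non-decreasing in $s$. If $s<s'$ and the two corresponding points share a face, then

$$2\lambda s'<D_{i_{s'}+1}\le2\lambda s+\lambda+|x_{i_s}-x_{i_{s'}}|^2.$$

So the points $x_{i_s}$ in any one face form a $\lambda$-spread sequence, which must have fewer than $M$ terms. Hence $D_n\le2\cdot3^dM\lambda$. QED

**Theorem 1:** Let $E_d(b)$ be the supremum of $V_b-V$ over all probabilities $\mu',\mu''$ on $[0,1]^d$, and all costs which have a 1-Lipschitz gradient and no negative cycle. There are positive constants $c_d,C_d$ such that, for all large $b$,

$$c_d\,e_d(b)\le E_d(b)\le C_d\,e_d(b).$$

The lower bound holds already for non-negative costs and point masses, which may depend on $b$.

*Proof:* The upper bound follows from Lemmas 2, 4 and 5, with $M=\lfloor b/(2\cdot3^d)\rfloor$.

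For the lower bound, put $M=\lceil2(b+1)\rceil$ and $\lambda=\lambda_d(M+1)$. Take a $\lambda$-spread sequence $p_0,\dots,p_M$, and let $S$ be the set of pairs $(p_i,p_{i+1})$. Following Lasry and Lions, define $r$ by

$$4r(z)=\sup_{\zeta\in\mathbb R^{2d}}\big(\operatorname{dist}(\zeta,S)^2-2|z-\zeta|^2\big).$$

Then $\operatorname{dist}(z,S)^2\le4r(z)\le2\operatorname{dist}(z,S)^2$. The function $4r+2|z|^2$ is convex. The function $4r-2|z|^2$ is concave, being the supremum over $\zeta$ of the jointly concave function $\operatorname{dist}(\zeta,S)^2-|\zeta|^2-|\zeta-2z|^2$. Hence $\nabla r$ is 1-Lipschitz.

Ship a unit from $p_0$ to $p_M$. The route $p_0,\dots,p_M$ is free, so $V=0$. Let $u(x)=\lambda j$, where $p_j$ is the first of the terms nearest to $x$. For every $i$,

$$|u(x)-\lambda i|\le|p_j-p_i|^2\le4|x-p_i|^2.$$

Applying this at a point of $S$ nearest to $(x,y)$ gives $u(y)-u(x)\le\lambda+16r(x,y)$. Integrating against feasible flows, we find $\lambda M\le\lambda(b+1)+16W_{b+1}$. So $V_b\ge\lambda M/32$ by Lemma 1, and Lemma 4 completes the proof. QED

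## 5. From schemes to quadratic costs

To construct quadratic costs we need a more convenient language.

**Definition:** A *scheme* consists of a box $Z$ with rational vertices, whose coordinates are called *registers*; a finite set of *modes*, including *start* and *stop*; and a finite set of *instructions*, each leading from one mode to another.

An instruction has finitely many *conditions* on the old and new register values $z,z'\in Z$. These are equations or weak inequalities between expressions built from rational affine functions by sums, maxima and minima. It also has a *toll* $h(z,z')^2$, where $h$ is rational and affine. The toll is zero unless stated.

A *run* is a sequence of instructions leading from start to stop, together with values in $Z$ before and after each step. *The conditions need not be satisfied.* The *error* $\eta_t\ge0$ of step $t$ is the largest amount by which one of its conditions fails.

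**Lemma 6:** Let $\kappa>0$ be rational and $0\le\alpha\le1$. Suppose that every run satisfies

$$\sum_t(\kappa\eta_t^2+h_t^2)\ge\alpha,$$

and that there are error-free runs with total toll arbitrarily near $\alpha$. Then there is a non-negative quadratic cost on a cube, with rational coefficients, for which $R_0=\alpha$ between two vertices $a,a'$.

The cost is computed from the scheme and $\kappa$. The dimension and the vertices do not depend on the numerical constants in the conditions.

*Proof:* The error of an instruction can be written as $\min_i\max_j\ell_{ij}^+$, with the $\ell_{ij}$ rational and affine. Splitting the instruction according to $i$ preserves the hypotheses. So we may assume that all conditions have the form $\ell_j\le0$. Rescale $Z$ to a unit cube, take a rational $C$ bounding all the $|\ell_j|$, and for each instruction $\iota$ put

$$P_\iota(z,z',s)=h^2+\kappa\sum_j(\ell_j+Cs_j)^2,\qquad s_j\in[0,1].$$

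The minimum of $(\ell_j+Cs_j)^2$ over $s_j$ is $(\ell_j^+)^2$. Hence the infimum of $\sum P_\iota$, over runs and choices of $s$, is $\alpha$. Add dummy instructions *first* and *last*, with $P=0$, before start and after stop.

Take one block of coordinates $(\chi,z,s)$, all in $[0,1]$, for each pair $(\iota,\iota')$ in which $\iota'$ can follow $\iota$. Take two more, labeled $(\varnothing,\text{first})$ and $(\text{last},\varnothing)$. These coordinates make up the cube. Call a point *legal* if $\chi=1$ in one block and all other blocks vanish. Let $a,a'$ be the legal points in the two special blocks with $z=0$, $s=0$.

For an instruction $\iota$, let $X_\iota(x)$ be the sum of the blocks of $x$ whose second label is $\iota$. Let $Y_\iota(y)$ be the sum of the blocks of $y$ whose first label is $\iota$. Form $\hat P_\iota(x,y)$ from $P_\iota$ by taking $z,s$ from $X_\iota(x)$, taking $z'$ from $Y_\iota(y)$, and multiplying the constant term inside each square by $\chi(X_\iota(x))$. Then

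$$r^0(x,y)=\sum_\iota\Big[\hat P_\iota(x,y)+\big(\chi(X_\iota(x))-\chi(Y_\iota(y))\big)^2\Big]$$

is a non-negative quadratic.

Let $x,y$ be legal. If the second label of $x$ and the first label of $y$ are the same instruction $\iota$, then $r^0=P_\iota$. If they differ, then $r^0\ge1$. So a legal route from $a$ to $a'$ of cost below 1, stopped when it first reaches the block of $a'$, describes a run. Conversely, every run gives a legal route. The infimum of the $r^0$-costs of legal routes is therefore $\alpha$.

To dispose of the illegal points, put

$$\psi(x)=\Big(1-\sum_p\chi_p\Big)^2+\sum_p(1-\chi_p)\,|x_p|_1,$$

where $|x_p|_1$ is the sum of all coordinates of block $p$. This quadratic is non-negative on the cube, and vanishes exactly at the legal points. Where one $\chi_p$ is at least $1/2$ and the rest are at most $1/2$, it is at least half the distance to the legal set. By compactness it is everywhere at least a fixed multiple of that distance, the multiple depending only on the number and size of the blocks.

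Now $r^0$ is Lipschitz. So, for a large enough rational $\Lambda$, the cost

$$r(x,y)=r^0(x,y)+\Lambda\big(\psi(x)+\psi(y)\big)$$

does not increase when $x$ and $y$ are moved to nearest legal points. Hence $R_0=\alpha$. QED

## 6. A scheme which tolerates errors

The plan is as follows. A counter is to be raised from $0$ toward a lower semicomputable number $\beta$, and a toll is paid on what remains. Each increment must be approved by a computation. Approvals can be forged by making errors, but an error $\eta$ will gain only $O(\eta^2)$.

The main danger is slow drift. During a very long computation the counter could be moved a long way by many tiny errors. We prevent this by making every digit of the counter come up for inspection repeatedly, on a schedule kept by an irrational rotation.

### The clock

Put $\bar\theta_0=5$. Let $\bar\theta_{t+1}=2\bar\theta_t$ if $\bar\theta_t<3$, and $\bar\theta_{t+1}=\bar\theta_t/3$ otherwise. In the coordinate $\log_6\theta$ modulo 1, both rules are rotation by $\omega=\log2/\log6$. (Rational maps of this kind were studied by Boshernitzan.)

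Thus $\bar\theta_t$ is the unique number of the form $5\cdot2^t6^{-i}$ in $[1,6)$. Put $\delta_t=|\bar\theta_t-5|$. Both $\bar\theta_t$ and $\delta_t$ are integer multiples of $5\cdot3^{-t}$, and for $t\ge2$ of $5\cdot3^{1-t}$. In particular $|\bar\theta_t-3|\ge3^{-t}$.

Write $\|\cdot\|_{\mathbb T}$ for distance to the nearest integer. Baker's theorem on linear forms in logarithms (Baker, Theorem 3.1) gives constants $c,\tau>0$ such that

$$\|q\omega\|_{\mathbb T}\ge cq^{-\tau}\qquad\text{for all integers }q\ge1. \tag{7}$$

We need the following consequence:

$$\text{any }Q\text{ consecutive points of an orbit of the rotation are }2(cQ)^{-1/\tau}\text{-dense.} \tag{8}$$

To see this, take coprime $p,q$ with $1\le q\le Q$ and $|q\omega-p|<1/Q$. Then $q$ consecutive points are $2/q$-dense, and $q\ge(cQ)^{1/\tau}$ by (7).

**Definition:** Given an integer $L\ge2$, a time $t\ge1$ *ties* a position $p>t$ if $3^{p-1-t}L\delta_t<1$. A position $p\ge1$ which is not tied by any time is *free*.

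**Lemma 7:** $L$ can be chosen so that the following hold.

(a) For every $j$, at least half of the positions $1,\dots,j$ are free.

(b) Any assignment of symbols to the free positions extends to a sequence $\xi$ with $\xi_p=\xi_{p-t}$ whenever $t$ ties $p$.

*Proof:* (a) Fix $i\ge0$, and put $\epsilon=3^{-i}/L$. If $t$ ties $t+1+i$, then $\|t\omega\|_{\mathbb T}\le\delta_t<\epsilon$. By (7), such times, together with $0$, are at least $(c/2\epsilon)^{1/\tau}$ apart. So at most $j(2\epsilon/c)^{1/\tau}$ of them lie in $[1,j]$. The sum over $i$ is at most $j/2$ when $L$ is large.

(b) Suppose that $t<t'$ both tie $p$. We show that $s=t'-t$ ties $p-t$. With $i=p-1-t'$, we have

$$3^iL\delta_{t'}<1,\qquad 3^iL\delta_t<3^{-s}.$$

So $\delta_{t'}<1/2$ and $\delta_t<1/6$. The number $5\bar\theta_{t'}/\bar\theta_t$ then lies in $[1,6)$, and must equal $\bar\theta_s$. Hence $|\bar\theta_s-\bar\theta_{t'}|=\bar\theta_s\delta_t/5\le\frac65\delta_t$, and

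$$3^iL\delta_s<1+\tfrac65\,3^{-s}.$$

This excludes $s=1$, since $\delta_1=10/3$. For $s\ge2$ the left side is a multiple of $5\cdot3^{1-s}$, so it differs from 1 by at least $3^{1-s}$. It is therefore less than 1, which says that $s$ ties $p-t$.

Now define $\xi_p=\xi_{p-t}$ recursively, using the least $t$ which ties $p$. For any other $t'$ tying $p$, induction gives $\xi_{p-t}=\xi_{p-t'}$. QED

Fix this $L$. The free positions can be recognized with one more register. Put

$$\bar o_0=2,\qquad\bar o_t=\min(2,\,3\bar o_{t-1},\,L\delta_t).$$

Then $\bar o_t$ is the least of $2$ and the numbers $3^{t-s}L\delta_s$, for $1\le s\le t$. So position $t$ is tied iff $\bar o_{t-1}<1$. The divisibility noted above gives $|\bar o_t-1|\ge3^{-t}$.

### The counter

Let $k$ be the integer supplied by Lemma 8 below; it depends only on $L,c,\tau$. Choose $m$ with $B=2^m\ge81^k$. A *symbol* is a vector $e\in\{0,1\}^m$, and $\langle e\rangle\in\{0,\dots,B-1\}$ is the integer it spells in binary.

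Let $\nu(t)$ count the free positions up to $t$, and put $g_t=B^{-\nu(t)}$. By Lemma 7(a), $g_t\le9^{-kt}$. For a sequence $\xi$ of symbols, define

$$[\xi]=\sum_{t\ge1}2\cdot3^{-t}\xi_t\in[0,1]^m,\qquad U(\xi)=\sum_{t\text{ free}}g_t\langle\xi_t\rangle\in[0,1].$$

Let $U_j$ be the part of the last sum with $t\le j$. Then $U_j\le U\le U_j+g_j$.

We use the maximum norm on $[0,1]^m$. The points $[\xi]$ with given first $j$ symbols span a cube of side $3^{-j}$, called a *$j$-cell*. Distinct $j$-cells are at least $3^{-j}$ apart.

For $y\in[0,1]^m$, let $\xi(y)$ be the address of the nearest point of the Cantor set in each coordinate, taking the lower one in case of a tie. Write $U(y)$ for $U(\xi(y))$. Two facts will be used repeatedly.

- If $y$ is at distance less than $3^{-j}/2$ from a $j$-cell, then $\xi(y)$ begins with the symbols of that cell.
- If $w_0,\dots,w_j\in[0,1]^m$ satisfy $w_t=3w_{t-1}-2e_t$ with errors at most $\eta$, then $w_0$ is within $\eta$ of the cell $e_1\dots e_j$. (Solve for $w_0$.)

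### The machine

Let $\beta\in(0,1]$ be lower semicomputable. Take a deterministic machine with a finite control and finitely many infinite binary stacks. Each move either pushes a bit, or pops one and branches on it. Initially $m$ stacks hold the coordinates of $\xi$, one holds a finite program followed by zeros, and the rest hold zeros.

The machine uses the program to list rationals with supremum $\beta$. It halts when it finds that $U_j(\xi)+g_j$ is less than one of them, for some $j$. Thus **it halts iff $U(\xi)<\beta$.** By universality, one machine serves for all $\beta$. In $n$ moves it inspects at most the first $n$ symbols of $\xi$.

A stack with bits $b_1,b_2,\dots$ is coded by $v=\sum2b_i3^{-i}$. The *stack equations* of a move are $v'=(v+2b)/3$ for pushing $b$, $v'=3v-2b$ for popping $b$, and $v'=v$ for the other stacks.

### The scheme

The registers are $y,w,u\in[0,1]^m$; one $v\in[0,1]$ for each stack; $\theta\in[1,6]$; and $o,\rho\in[0,2]$. The modes are *start*, *ready*, *paying*, *stop*, and the pairs $(q,\Delta)$, where $q$ is a non-halting machine state and $\Delta\in\{0,1\}$.

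A *tick* chooses a symbol $f$, a flag ("free" or "tied"), and one of the rules $\theta'=2\theta$, $\theta'=\theta/3$. Its conditions are the chosen rule, the equations

$$u'=3u-2f,\qquad o'=\min(2,\,3o,\,L|\theta'-5|),$$

and $o\ge1$ or $o\le1$ according as the flag is "free" or "tied". There is one instruction for each combination of the choices below.

1. *Begin* leads from start to ready. Its condition is $y'=0$.
2. *Load* leads from ready to the initial machine state, with $\Delta=0$. Its conditions are that $u'=y$, $w'=y'$, $\theta'=5$, $o'=2$, that the input stacks equal $y'$, and that the other stacks have their initial values. Nothing ties $y'$ to $y$.
3. *Work* chooses a tick, a symbol $e$, and a move from the current state $q$, including the bit popped if there is one. Its conditions are those of the tick, the stack equations, and
$$w'=3w-2e,\qquad y'=y,\qquad\|w'-y'\|\le L|\theta'-5|. \tag{9}$$
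It sets $\Delta'=B\Delta+\langle e\rangle-\langle f\rangle$ if the flag is "free", and $\Delta'=\Delta$ otherwise. It exists only when $\Delta'\in\{0,1\}$. It leads to $(q',\Delta')$, where $q'$ is the new state, or to ready if the move halts.
4. *Open* leads from ready to paying. Its conditions are $u'=y$, $\theta'=5$, $o'=2$. Its toll has $h=1-\rho'$.
5. *Pay* stays in the paying mode and performs a tick. Its toll has $h=B\rho-\langle f\rangle-\rho'$ if the flag is "free", and $h=\rho-\rho'$ otherwise.
6. *Close* leads from paying to stop. Its toll has $h=B\rho$.

A run consists of Begin, any number of *rounds*, and a *settlement*. A round is Load followed by $n\ge1$ Work steps. A settlement is Open, $n\ge0$ Pay steps, and Close. Within either, time $0$ is just after Load or Open, and $y^-$ is the value of $y$ just before.

**Lemma 8:** There is an integer $k\ge1$, depending only on $L,c,\tau$, with the following property. Suppose that all errors in a round or settlement are at most $\eta\le3^{-kj}$, where $1\le j\le n$. Then:

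(a) The first $j$ flags are correct, and $\xi(y^-)$ begins with $f_1\dots f_j$.

(b) In a round, both $\xi(y_0)$ and $\xi(y_n)$ begin with $e_1\dots e_j$.

(c) In a round with $j=n$, the moves chosen are those of the machine on input $\xi(y_0)$.

*Proof:* We shall need finitely many inequalities of the form $C3^{Cj}\eta\le1$, with $C$ depending only on $L,c,\tau$. All hold for large $k$. Neither $m$ nor the machine enters, since the coordinates are estimated separately.

(a) As long as the correct clock rule is used, $|\theta_t-\bar\theta_t|\le2^{t+1}\eta$. Since $|\bar\theta_t-3|\ge3^{-t}$, a wrong rule in the first $j$ steps would put $\theta$ outside $[1,6]$. It follows that $|o_t-\bar o_t|\le C4^t\eta$ for $t\le j$. Since $|\bar o_t-1|\ge3^{-t}$, the flags are correct. Finally, $u_0$ is within $\eta$ of the cell $f_1\dots f_j$, and $y^-$ is within $\eta$ of $u_0$.

(b) Whichever rule is chosen, each step of the round advances $\log_6\theta$ by $\omega$ modulo 1, with error at most $\eta$. There is an absolute constant $C_0$ such that $|\theta-5|\le C_0\|\log_6(\theta/5)\|_{\mathbb T}$ on $[1,6]$.

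Put $\epsilon=3^{-j}/(100C_0L)$. By (8), choose $Q\le C3^{Cj}$ so that $Q$ consecutive points of an orbit are $\epsilon$-dense. We may assume $Q\eta\le\epsilon$. Then among any $Q$ consecutive times of the round there is one with $L|\theta_t-5|\le3^{-j}/50$.

Call $t\le n-j$ a *checkpoint* if $\|w_t-y_t\|\le3^{-j}/20$. Time $0$ is a checkpoint. By (9), successive checkpoints are at most $Q$ apart, and the last is within $Q+j$ of $n$.

At a checkpoint, $w$ is about to be read for $j$ steps, so $y_t$ is within $3^{-j}/10$ of a $j$-cell. At time $0$ this cell is $e_1\dots e_j$. In $Q+j$ steps $y$ moves by at most $(Q+j)\eta\le3^{-j}/10$. So the cell is the same at every checkpoint, and $y_n$ is within $3^{-j}/5$ of it.

(c) Here $y_0$ is within $2\eta$ of an $n$-cell, hence within $3^{-n}/6+2\eta$ of $[\xi(y_0)]$. Let $\bar v_t$ code a stack in the true computation. As long as the moves agree,

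$$|v_t-\bar v_t|\le3^t(3^{-n}/6+4\eta),$$

which is less than $1/9$ for $t<n$. Popping the wrong bit would then make $|v_{t+1}-\bar v_{t+1}|\ge2-\frac13-\eta>1$. This is impossible, as both numbers lie in $[0,1]$. QED

Put $G=\sum_{t\ge0}g_t^2$. This is a computable number in $[1,2]$, and it does not depend on $\beta$.

**Lemma 9:** The scheme satisfies the hypotheses of Lemma 6, with $\kappa=4\cdot9^k$ and $\alpha=(1-\beta)^2/G$.

*Proof:* First we prove the lower bound. In a round or settlement let $\eta$ be the largest error. Let $j$ be the largest integer in $[1,n]$ with $\eta\le3^{-kj}$, or $0$ if there is none. If $j<n$, then

$$g_j\le9^{-kj}\le9^k\eta^2. \tag{10}$$

Consider a round. If $j=n$, then by Lemma 8 the machine halts on $\xi(y_0)$ in $n$ moves. It therefore halts on $\xi(y_n)$, which has the same first $n$ symbols. So $U(y_n)<\beta$.

If $j<n$, then Lemma 8 and the rule for $\Delta$ give

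$$U_j(\xi(y_n))-U_j(\xi(y^-))=g_j\Delta_j\le g_j,$$

so that $U(y_n)-U(y^-)\le2g_j$. In either case, by (10), the round increases $(U(y)-\beta)^+$ by at most $2\cdot9^k\eta^2$.

After Begin we have $U(y)\le9^k\eta^2$, where $\eta$ is the error of that step. (Indeed $\xi(y)$ begins with $j$ zeros whenever $\eta\le3^{-kj}$.) Hence the value $U=U(y^-)$ at the settlement satisfies

$$(U-\beta)^+\le2\cdot9^k\sum\eta_t^2, \tag{11}$$

the sum being over the steps before the settlement.

Let $h_0,\dots,h_{n+1}$ be the values of $h$ in the settlement. The first $j$ flags and symbols are correct, so the following sum telescopes:

$$\sum_{t=0}^jg_th_t=1-U_j(\xi(y^-))-g_j\rho_j. \tag{12}$$

If $j=n$, add $(g_n/B)h_{n+1}=g_n\rho_n$ to both sides. Since $g_n/B\le g_{n+1}$, the Cauchy–Schwarz inequality shows that the toll is at least $(1-U)^2/G$.

If $j<n$, the right side of (12) is at least $1-U-2g_j$. The toll is then at least $((1-U)^2-4g_j)/G$. In both cases, by (10),

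$$\sum h_t^2\ \ge\ \frac{(1-U)^2}G-4\cdot9^k\eta^2\ \ge\ \frac{(1-\beta)^2}G-2(U-\beta)^+-4\cdot9^k\eta^2.$$

Together with (11), this is the required bound.

Next we construct error-free runs. Fix $0<\gamma<\beta$. The set $\{\xi\mid U(\xi)\le\gamma\}$ is compact, and the machine halts on all of it. So it halts there within some number $N$ of moves, which we may take as large as we like.

For each integer $0\le i\le\gamma B^N$, let the first $N$ free symbols of $\xi^{(i)}$ spell $i$ in base $B$. Let its other free symbols be zero, and fill in the tied ones by Lemma 7(b). Then $U(\xi^{(i)})=iB^{-N}$ and $[\xi^{(0)}]=0$.

There is an error-free round from $y=[\xi^{(i-1)}]$ to $y=[\xi^{(i)}]$, using the true symbols, flags and moves. Two points need checking.

First, $\Delta_t$ is the difference of the integer parts of $iB^{\nu(t)-N}$ and $(i-1)B^{\nu(t)-N}$. Since $\nu(t)\le N$, it is 0 or 1.

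Second, let $l\ge0$ be least with $3^lL\delta_t\ge1$. Then $t$ ties $t+1,\dots,t+l$. So $w_t$ and $y$ have the same first $l$ symbols, and $\|w_t-y\|\le3^{-l}\le L\delta_t$, as (9) requires.

We can thus reach, without error, a counter value $U$ as near $\beta$ as we wish. Settle with $n$ Pay steps. Put $\tilde g_t=g_t$ for $t\le n$, $\tilde g_{n+1}=g_n/B$, and $\tilde G=\sum_{t=0}^{n+1}\tilde g_t^2$. Choose

$$h_t=\tilde g_t(1-U_n)/\tilde G\qquad(0\le t\le n+1).$$

The first $n+1$ of these equations determine $\rho_0,\dots,\rho_n$, and the last then holds by (12). Moreover

$$g_t\rho_t=(U_n-U_t)+\sum_{s>t}\tilde g_sh_s.$$

Both terms lie in $[0,g_t]$, the second because $h_s\le\tilde g_s\le g_t$ and $\sum_{s\ge1}\tilde g_s\le1$. So $\rho_t\in[0,2]$. The toll is $(1-U_n)^2/\tilde G$, which tends to $(1-U)^2/G$ as $n\to\infty$. QED

## 7. The possible values

**Theorem 2:** There are a dimension $d$ and two vertices $a,a'$ of $[0,1]^d$ such that the following are equivalent for a real number $\alpha\ge0$.

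(a) $\alpha$ is upper semicomputable.

(b) $\alpha$ is the transshipment value of a unit mass from $a$ to $a'$, for some cost which is a polynomial of degree at most two, has rational coefficients, and is non-negative on $A\times A$.

The polynomial can be computed from a program for $\alpha$.

*Proof:* If (b) holds, then by Lemma 3 and continuity $\alpha$ is the infimum of the costs of routes with rational stops. This gives (a).

Conversely, assume (a). Any listed upper bound for $\alpha$ lets us rescale by a rational, so we may suppose $\alpha\le1/4$. Then $\beta=1-\sqrt{\alpha G}$ lies in $(0,1]$, and is lower semicomputable by a program obtained from that for $\alpha$. Apply Lemmas 9, 6 and 3. The scheme depends on $\alpha$ only through one rational constant, the initial value of the program stack. So $d$, $a$ and $a'$ are fixed. QED

**Theorem 3:** Consider the problems in Theorem 2(b).

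(a) No algorithm, given the coefficients of a cost for which $V$ is either 0 or 1, decides which.

(b) There is one such problem for which the least integer $b(n)\ge1$ with $V_{b(n)}-V\le2^{-n}$ eventually exceeds every computable function of $n$.

*Proof:* (a) Given a Turing machine, let $\alpha$ be 0 if it halts and 1 if not. A program listing upper bounds for $\alpha$ can be written down from the machine. By Theorem 2, such an algorithm would solve the halting problem.

(b) Let $\Omega\in(0,1)$ be Chaitin's halting probability. It is lower semicomputable, and its first $n$ binary digits have prefix complexity at least $n-O(1)$. Take $V=1-\Omega$.

Suppose that $F$ is computable and $b(n)\le F(n)$ for infinitely many $n$. For such an $n$ put $\lambda=2^{-n}/(F(n)+1)$. By (2), $R_\lambda$ is within $2^{1-n}$ of $V$. But $R_\lambda$ can be computed to any accuracy, because only routes with at most $1+r(a,a')/\lambda$ legs matter. So the first $n$ digits of $\Omega$ can be recovered from $n$ and a bounded number of further bits. This is a contradiction for large $n$. QED

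We close with a word on the limits of these results. The degree cannot be lowered. An affine cost satisfies $r(x,z)+r(z,y)=r(x,y)+r(z,z)$, so direct shipment is always best. Nor can the dimension be 1 or 2. There Lemmas 4 and 5 give a computable bound on the number of legs needed, so that $V$ is computable for rational polynomial costs and rational endpoints. Theorem 1 shows that no bound depending only on the Lipschitz constant of $\nabla r$ survives in dimension 3. We have not determined the least dimension in which a polynomial cost can have a non-computable value.
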